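# The Price of Feasibility in Linearly Constrained Convex Optimization with a Bounded Scaled Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study convex minimization under linear equality constraints and bounds when the affine scaled Hessian is bounded by $L$. Let $R$ bound the associated Bregman distance from the starting point to a solution. For methods that evaluate the objective at $k$ feasible points, the best error bound of the form $C(k)LR$ is exactly $LR/k$, even with randomization and derivatives of every order. If the bounds are one-sided and the Hessian condition holds on the whole orthant, one extra gradient at an infeasible point gives error $O(LR/k^{3/2})$. For two-sided bounds, the order $LR/k$ is optimal even when infeasible evaluations are allowed. The lower bounds use instances whose dimension and $R$ grow polynomially with $k$. Only evaluations of the objective are counted.

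**Key words:** interior point; affine scaling; constrained optimization; oracle complexity; acceleration

Consider the problem
$$\min f(x)\quad\text{s.t.}\quad Ax=b,\quad l\le x\le u. \tag{1.1}$$
Its feasible set $\Omega$ is assumed bounded. We write $\Omega^\circ$ for the feasible points with $l<x<u$, and a point $x_0\in\Omega^\circ$ is given.

Gu and Zhu [1], following Bonnans and Pola [2], solve (1.1) by a trust region method whose trial points all lie in $\Omega^\circ$. They measure steps with the matrix
$$D(x)=\operatorname{diag}\{D^i(x^i)\},\qquad D^i(t)=\min\{t-l_i,\ u_i-t\}, \tag{1.2}$$
where $D^i=1$ for a free variable. Their analysis rests on a bound for $D\nabla^2fD$ [1, Assumption 4]. We ask how fast any method can converge under this hypothesis, and whether keeping the trial points feasible costs anything.

We treat convex $f\in C^2$, so the hypothesis reads
$$0\preceq D(x)\nabla^2f(x)D(x)\preceq LI\qquad(l<x<u). \tag{1.3}$$
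The scaling generates the Bregman distance
$$V(y,x)=\sum_i\int_{x^i}^{y^i}\frac{y^i-t}{D^i(t)^2}\,dt .$$
Let $f_*=\inf_{\Omega^\circ}f$, and let $R\ge V(x_*,x_0)$ for some minimizer $x_*$.

A *method with $k$ evaluations* knows $A,b,l,u,x_0,L,R$ and may use randomness and unlimited computation. It chooses $k$ points adaptively and then returns $\hat x\in\Omega$. At each chosen point it receives the germ of $f$ in $\mathbf R^n$, hence all derivatives. It is a *feasible-point method* if all $k$ points lie in $\Omega$. The algorithm of [1] is such a method, for any radius rule and any Hessian approximation built from its evaluations.

We prove three results.

1. For feasible-point methods, the optimal guarantee of the form $C(k)LR$ has $C(k)=1/k$ exactly. This holds already for separable objectives and one-sided bounds (Theorem 4.2).
2. For one-sided bounds, $k$ feasible gradients and one further gradient, in general infeasible, give error at most $3456\,LR/k^{3/2}$ (Theorem 3.5).
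3. For two-sided bounds, no method has $C(k)<1/(5k+1)$, wherever it evaluates $f$ (Theorem 4.3).

Thus, on the same class of problems with one-sided bounds, accuracy $\varepsilon$ costs feasible-point methods of order $LR/\varepsilon$ evaluations in the worst case. A single infeasible evaluation reduces this to $O((LR/\varepsilon)^{2/3})$.

Condition (1.3) is a case of relative smoothness, for which the upper bound $LR/k$ is known [3–6]. Whether it can be accelerated was asked in [4, 5]. Dragomir, Taylor, d'Aspremont and Bolte [6] proved a lower bound approaching $LR/(2k+1)$, for methods obeying a span condition and a specially constructed kernel. Theorem 4.2 removes the factor two and the span condition, and its kernel is the logarithmic barrier of a known polytope.

Aguirre and Ostrovskii [7] rule out acceleration for the entropy kernel. De Marchi, Malitsky and Taylor [8] give tight bounds for mirror descent with logarithmic barriers. The accelerated rates in [9–11] depend on additional quantities that measure the variation of the metric, whereas Theorem 3.5 has an absolute constant.

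Section 2 states the accelerated algorithm, and Section 3 proves the upper bounds. Section 4 proves the lower bounds and can be read independently. Section 5 summarizes the results and their limits.

## 2 Algorithm

For any bounds, define the interior gradient step
$$x^+=\arg\min\{\nabla f(x)^Tt+LV(t,x)\mid t\in\Omega^\circ\}. \tag{2.1}$$
It exists because $\Omega$ is bounded and $V(\cdot,x)$ tends to infinity at the finite bounds.

The accelerated algorithm is for problems in which each variable has exactly one finite bound. After shifts and reflections, $l=0$ and $u=+\infty$. Then
$$V(y,x)=\sum_i d(y^i,x^i),\qquad d(t,w)=\frac tw-1-\log\frac tw .$$
Dividing $f$ by $4L$, we arrange that $L=1/4$. Operations on vectors are componentwise.

Fix the number of iterations $k\ge 1$ and put $\nu=\sqrt k$. We use the two $C^1$ functions
$$\sigma(t)=\begin{cases}t,&0\le t\le1,\\ 1+\log t,&t\ge1,\end{cases}\qquad
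\varphi_s(t)=\begin{cases}-\log t,&0<t\le s,\\ -\log s-\nu\log\left(1+\dfrac{t-s}{\nu s}\right),&t\ge s.\end{cases}$$

**Initialization step**

Put $a_j=j/(432\nu)$ and $\tau_j=a_1+\dots+a_j$. Choose $\bar x$ such that $x\le\bar x$ for all $x\in\Omega$, and evaluate
$$c=\nabla f(\bar x)+L/\bar x .$$
Set $x_1=w_1=s_1=x_0^+$ and $j=1$.

**Main step**

(1) If $j=k$, return $x_k$.

(2) Evaluate $\lambda_j=c-\nabla f(x_j)$ and form
$$P_j(t)=c^Tt-\sum_i\sigma(t^i\lambda_j^i),\qquad G_j(t)=\sum_i\left[\varphi_{s_j^i}(t^i)+\log x_1^i+\frac{t^i}{x_1^i}-1\right].$$

(3) If $j=1$, set $H_1=a_1P_1$. Otherwise put $\delta_j=|\lambda_j-\lambda_{j-1}|$ and
$$C_j(t)=\sum_i\sigma\big((t^i\delta_j^i)^2\big),\qquad H_j=H_{j-1}+a_j\left(P_j+\tfrac1{36}C_j\right).$$

(4) Let $w_{j+1}$ solve the subproblem
$$(S_j)\qquad\min\{G_j(t)+H_j(t)+a_{j+1}P_j(t)\mid t\in\Omega^\circ\}.$$

(5) Set $s_{j+1}=\min\{s_j,w_{j+1}\}$ and $x_{j+1}=(\tau_jx_j+a_{j+1}w_{j+1})/\tau_{j+1}$. Increase $j$ by one and go to (1).

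**Remark** The only possibly infeasible evaluation is at $\bar x$. It supplies a componentwise upper bound $c$ for every gradient of $f$. We show below that $(S_j)$ has a separable, strictly convex objective.

Several ingredients come from online learning. The averaging in (5), with the last gradient used as a prediction, follows [12, 13]. The term $C_j$ adapts the second-order correction of [14]. Changing a logarithmic barrier when a coordinate reaches a new minimum is related to a device in [15].

## 3 Global convergence

Write $V_f(y,x)=f(y)-f(x)-\nabla f(x)^T(y-x)$. By Taylor's formula, (1.3) gives $0\le V_f\le LV$. The first lemma is known [3–6].

**Lemma 3.1** Assume (1.3), with any bounds. For $x,z\in\Omega^\circ$,
$$f(x^+)-f(z)\le LV(z,x)-LV(z,x^+). \tag{3.1}$$
Consequently, $k$ steps (2.1) from $x_0$ give error at most $LR/k$.

**Proof** Optimality in (2.1) gives
$$\nabla f(x)^T(x^+-z)\le L\,[V(z,x)-V(z,x^+)-V(x^+,x)].$$
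Combining this with $V_f(x^+,x)\le LV(x^+,x)$ and $V_f(z,x)\ge0$ yields (3.1). The choice $z=x$ shows that $f$ does not increase. Now sum (3.1) with $z=x_*$. □

For the rest of this section we make the following assumption.

**Assumption 1** $\Omega$ is a compact convex subset of the nonnegative orthant, and $x_0\in\Omega^\circ=\Omega\cap\{x>0\}$. Condition (1.3) holds for all $x>0$, with $D(x)=\operatorname{diag}(x)$.

Thus $\Omega$ may involve any convex constraints. We keep the normalization $L=1/4$ and put $\lambda(x)=c-\nabla f(x)$. For the analysis, the quantities in steps (2) and (3) are also defined for $j=k$.

**Lemma 3.2** Let $x,z\in\Omega^\circ$ and $0<s\le\min\{x,z\}$. Then $0<x^i\lambda^i(x)\le\frac12$ for every $i$. Moreover, with $\delta=|\lambda(x)-\lambda(z)|$,
$$V_f(z,x)\ge\frac23\sum_i(s^i\delta^i)^2, \tag{3.2}$$
$$V_f(z,x)\ge\sum_i\left[z^i\lambda^i(x)-\sigma\big(z^i\lambda^i(x)\big)+\tfrac16\sigma\big((z^i\delta^i)^2\big)\right]. \tag{3.3}$$

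**Proof** For all positive $x,z,y$, feasible or not,
$$f(x)+\nabla f(x)^T(y-x)\le f(y)\le f(z)+\nabla f(z)^T(y-z)+LV(y,z).$$
Put $v^i=z^i(\lambda^i(x)-\lambda^i(z))$ and optimize over $y>0$. This gives
$$4v^i>-1,\qquad V_f(z,x)\ge\frac14\sum_i\omega(4v^i),\qquad\omega(t)=t-\log(1+t). \tag{3.4}$$
This is the Bregman cocoercivity inequality (see [16]). It is the only place where (1.3) is used outside $\Omega$.

Apply the first inequality of (3.4) to the pair $x,\bar x$ in both orders. For $x\in\Omega^\circ$ we get
$$0<\lambda(x)<L/x+L/\bar x\le1/(2x).$$

It follows that $s^i\delta^i\le\frac12$. Replacing the factor $z^i$ in $v^i$ by $s^i$ can only decrease $\omega(4v^i)$. Since $\omega(t)\ge t^2/6$ on $(-1,2]$, we obtain (3.2).

For (3.3), fix a coordinate and put $p=z^i\lambda^i(z)\le\frac12$. We must show that
$$\tfrac14\omega(4v)\ge(p+v)-\sigma(p+v)+\tfrac16\sigma(v^2).$$
If $v\le0$, the left side is at least $2v^2$ and the right side equals $v^2/6$.

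For $v\ge0$, both sides vanish at $0$, so we compare derivatives. On $[0,\frac12]$ they are $4v/(1+4v)$ and $v/3$, and the first is at least the second. For $v\ge\frac12$ their difference is at least
$$\frac2{1+2v}-\frac1{1+4v}-\frac1{3v}=\frac{(5v+1)(2v-1)}{3v(1+2v)(1+4v)}\ge0 .\qquad\square$$

**Lemma 3.3** For $t,w>0$, $\gamma\ge0$ and $\beta\ge8$,
$$|\sigma(t)-\sigma(w)|\le\beta\,d(t+\gamma,w+\gamma)+\frac{12}\beta\big(\sigma(t^2)+\gamma^2\big).$$

**Proof** Let $\eta=\left|\log\frac{t+\gamma}{w+\gamma}\right|$. Then
$$d(t+\gamma,w+\gamma)\ge\mathrm e^{-\eta}-1+\eta\ge\tfrac13\min\{\eta,\eta^2\}.$$

Suppose $\eta\le1$, and put $B=\min\{t,1\}+\gamma$. For $r$ between $t$ and $w$ we have $(r+\gamma)\sigma'(r)\le\min\{r,1\}+\gamma\le\mathrm eB$. Integrating against $dr/(r+\gamma)$ gives
$$|\sigma(t)-\sigma(w)|\le\mathrm eB\eta\le\frac{\beta\eta^2}3+\frac{3\mathrm e^2B^2}{4\beta}.$$
The claim follows because $B^2\le2(\sigma(t^2)+\gamma^2)$ and $3\mathrm e^2/2<12$.

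Suppose $\eta>1$. The quantity $\left|\log\frac{1+t}{1+w}\right|$ is at most $\eta$ if $\gamma\le1$, and at most $\eta+\log\gamma$ otherwise. Since $\sigma'(r)\le2/(1+r)$,
$$|\sigma(t)-\sigma(w)|\le2\eta+2\gamma\le2\eta+\frac\beta{12}+\frac{12\gamma^2}\beta\le\frac{\beta\eta}3+\frac{12\gamma^2}\beta .\qquad\square$$

**Lemma 3.4** Each $(S_j)$ is strictly convex and has a solution. For $1\le j\le k$ and $t\in\Omega^\circ$,
$$\sum_{m=1}^ja_mP_m(w_m)\le G_j(t)+H_j(t)+a_1(f(x_1)-f_*)+\sum_{m=2}^j\tau_{m-1}V_f(x_{m-1},x_m). \tag{3.5}$$

**Proof** *Convexity.* All the functions involved are separable and $C^1$. Consider one coordinate, away from the finitely many breakpoints.

The second derivative of $P_m$ is $t^{-2}$ if $t\lambda_m>1$, and zero otherwise. That of $C_m$ is negative only if $t\delta_m>1$, and it then equals $-2t^{-2}$. In that case $t\lambda_m>1$ or $t\lambda_{m-1}>1$, so the negative term can be charged to $P_m$ or $P_{m-1}$. Since $\frac2{36}(a_m+a_{m+1})\le a_m$, the function $H_j$ is convex.

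Direct differentiation gives
$$\varphi_s(t)\le-\log t,\qquad\varphi_s''(t)\ge\frac1{\nu t^2},\qquad\varphi_s''(t)\ge\frac\nu{(t+\nu s)^2}. \tag{3.6}$$
So the objective of $(S_j)$ is strictly convex. It tends to infinity when a coordinate tends to zero, and hence it has a minimizer in $\Omega^\circ$.

*The case $j=1$.* The function $P_1$ is convex and $\nabla P_1(x_1)=\nabla f(x_1)$. Therefore
$$P_1(x_1)-P_1(t)\le\nabla f(x_1)^T(x_1-t)\le f(x_1)-f_*+LV(t,x_1).$$
Both $G_1$ and its gradient vanish at $x_1$. So (3.6) gives $G_1(t)\ge V(t,x_1)/\nu\ge a_1LV(t,x_1)$, and (3.5) follows.

*The induction step.* For $j\ge2$ put
$$\Phi=G_j+H_{j-1}+a_jP_{j-1},\qquad Q=P_j-P_{j-1}.$$
In any coordinate where $s_j\ne s_{j-1}$ we have $w_j^i=s_j^i<s_{j-1}^i$. Hence $G_j$ and $G_{j-1}$ have the same value and gradient at $w_j$, and $w_j$ also minimizes $\Phi$. By (3.6),
$$\Phi(w_j)\le\Phi(t)-E,\qquad E=\nu\sum_i d(t^i+\nu s_j^i,\ w_j^i+\nu s_j^i).$$
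Apply (3.5) for $j-1$ at the point $w_j$, and add $a_jP_j(w_j)$ to both sides. Since $G_j+H_j=\Phi+a_jQ+\frac{a_j}{36}C_j$, it remains to prove
$$a_j(Q(w_j)-Q(t))\le E+\frac{a_j}{36}C_j(t)+\tau_{j-1}V_f(x_{j-1},x_j). \tag{3.7}$$

In coordinate $i$, the derivative of $Q$ at $r$ has absolute value
$$\left|\min\{\lambda_j^i,1/r\}-\min\{\lambda_{j-1}^i,1/r\}\right|\le\min\{\delta_j^i,1/r\}=\frac{d}{dr}\sigma(r\delta_j^i).$$
Coordinates with $\delta_j^i=0$ contribute nothing. For the others, apply Lemma 3.3 to $t^i\delta_j^i$ and $w_j^i\delta_j^i$, with $\gamma=\nu s_j^i\delta_j^i$ and $\beta=\nu/a_j\ge432$. Summing over $i$,
$$a_j(Q(w_j)-Q(t))\le E+\frac{a_j}{36}C_j(t)+12a_j^2\nu\sum_i(s_j^i\delta_j^i)^2 .$$
Both $x_{j-1}$ and $x_j$ are convex combinations of $w_1,\dots,w_j$, so both are at least $s_j$. Also $12a_j^2\nu\le\frac23\tau_{j-1}$ for $j\ge2$. Thus (3.2) gives (3.7). □

**Theorem 3.5** Let Assumption 1 hold with a known $L>0$. The algorithm evaluates $\nabla f$ only at $\bar x$ and at the feasible points $x_0,\dots,x_{k-1}$. For every $z\in\Omega^\circ$, its output $x_k\in\Omega^\circ$ satisfies
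$$f(x_k)-f(z)\le\frac{3456}{k^{3/2}}\big[LV(z,x_0)+f(z)-f_*\big].$$
In particular, $f(x_k)-f_*\le3456\,LR/k^{3/2}$.

**Proof** We may take $L=1/4$. With $\tau_0=0$, the relation $\tau_jx_j-\tau_{j-1}x_{j-1}=a_jw_j$ gives the identity
$$\tau_k(f(x_k)-f(z))=\sum_{j=1}^ka_j\big[\nabla f(x_j)^T(w_j-z)-V_f(z,x_j)\big]-\sum_{j=2}^k\tau_{j-1}V_f(x_{j-1},x_j).$$
Since $\sigma(t)\le t$, we have $\nabla f(x_j)^Tw_j\le P_j(w_j)$. By (3.3),
$$\nabla f(x_j)^Tz+V_f(z,x_j)\ge P_j(z)+\tfrac16B_j,\qquad B_j=\sum_i\sigma\big((z^i)^2(\lambda_j^i-\lambda^i(z))^2\big).$$
Insert these two bounds into the identity. Then use (3.5) at $t=z$, together with $G_k(z)\le V(z,x_1)$. The result is
$$\tau_k(f(x_k)-f(z))\le V(z,x_1)+a_1(f(x_1)-f_*)+\frac1{36}\sum_{j=2}^ka_jC_j(z)-\frac16\sum_{j=1}^ka_jB_j .$$

The function $\sigma$ is increasing and concave, with $\sigma(0)=0$. Hence $C_j(z)\le2B_j+2B_{j-1}$. Since $a_{j+1}\le2a_j$, the last two terms have a nonpositive sum.

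Finally, $a_1\le4=1/L$, so (3.1) gives
$$V(z,x_1)+a_1(f(x_1)-f_*)\le4\big[LV(z,x_0)+f(z)-f_*\big].$$
The theorem follows from $\tau_k\ge k^{3/2}/864$. □

## 4 Lower bounds

Condition (1.3) allows a cost that vanishes near the starting value of a variable and is almost linear beyond it. We place such costs on the arcs that leave a hidden path in a network. The equality constraints force each flow either to follow the path or to pay.

Fix $k\ge1$ and $0<\varepsilon<1$. For integers $N,r\ge2$ to be chosen later, put
$$\theta=1/\lceil11/\varepsilon\rceil,\qquad h=(r-1)k+1,\qquad W=hN/\theta^2 .$$

**The cost.** Choose $\psi\in C^\inf(\mathbf R)$, that is, infinitely differentiable, vanishing on $(-\infty,1+\theta]$ and satisfying $0\le\psi''(t)\le t^{-2}$ for $t>0$, with $\psi''(t)=t^{-2}$ for $t\ge1+2\theta$. Then $0\le\psi'\le1$, and $\psi'(t)\ge1-3\theta$ for $t\ge1/\theta$. Writing $t_+=\max\{t,0\}$, we get
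$$\psi(t)\ge(1-3\theta)t_+-1/\theta . \tag{4.1}$$

**The network.** For a word $\alpha\in\{1,\dots,N\}^h$ and $0\le j\le h$, let
$$v_j(\alpha)=(j;\ \alpha_{j-r+1},\dots,\alpha_j),$$
omitting letters with nonpositive index. These are the nodes of level $j$. The arcs of level $j\ge1$ are the pairs $e_j(\alpha)=(v_{j-1}(\alpha),v_j(\alpha))$.

There are at most $hN^{r+1}$ arcs. Each node of level less than $h$ has $N$ outgoing arcs, and each node has at most $N$ incoming arcs.

A *flow* is a real vector $\xi=(\xi_e)$ that is conserved at the nodes of levels $1,\dots,h-1$. Its value $\operatorname{val}\xi$ is its sum over the arcs of any one level. Let $p_\alpha$ be the unit flow along $e_1(\alpha),\dots,e_h(\alpha)$.

A *trap* for $\alpha$ is an arc that leaves some $v_{j-1}(\alpha)$ and differs from $e_j(\alpha)$. The set $T_\alpha$ of traps has fewer than $hN$ elements. Define
$$\Lambda_\alpha(\xi)=(1-3\theta)\Big[(W-\operatorname{val}\xi)_++\sum_{e\in T_\alpha}(\xi_e)_+\Big]-\frac{hN}\theta .$$

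The next lemma says that the path can only be discovered gradually. Its proof uses the standard technique of revealing a random instance in stages [17, 18].

**Lemma 4.1** Let $\{f_\alpha\}$ be a family of functions and $Z$ a set of points. Suppose that each $z\in Z$ has a set $S(z)$ of at most $J$ arcs such that the answer to an evaluation of $f_\alpha$ at $z$ depends on $\alpha$ only through $\alpha_1$ and $T_\alpha\cap S(z)$.

Let a method make $k$ evaluations in $Z$ and return a flow $\xi\ge-1$. Then for some $\alpha$,
$$\Pr\{\Lambda_\alpha(\xi)\ge(1-6\theta)W\}\ge1-\frac{2kJ}{N^r}-\frac1{\theta N}. \tag{4.2}$$

**Proof** By averaging, it suffices to prove (4.2) for a deterministic method and a uniformly random word.

Put $m_t=(r-1)t$. Call the $t$-th evaluation point $z_t$ *lucky* if some $v_j(\alpha)$ with $j>m_t$ is an endpoint of an arc in $S(z_t)$.

Suppose $z_t$ is not lucky. Then $T_\alpha\cap S(z_t)$ consists exactly of the arcs in $S(z_t)$ that leave one of $v_0(\alpha),\dots,v_{m_t}(\alpha)$ and are not among $e_1(\alpha),\dots,e_{m_t}(\alpha)$. So the answer is determined by $z_t$ and the first $m_t$ letters.

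Let $\mathcal G_t$ be the event that none of the first $t$ points is lucky. By induction, on $\mathcal G_{t-1}$ the point $z_t$ coincides with a fixed $Z$-valued function of the first $m_{t-1}$ letters. Conditionally on those letters, each $v_j(\alpha)$ with $j>m_t$ is uniform over the $N^r$ nodes of its level. A set $S(z)$ has at most $2J$ endpoints. Hence
$$\Pr(\mathcal G_{t-1}\setminus\mathcal G_t)\le2J/N^r .$$

On $\mathcal G_k$, the output coincides with a fixed flow-valued function $\xi\ge-1$ of the first $h-1$ letters. Let $\Sigma$ be the sum of $(\xi_e)_+$ over $T_\alpha\cup\{e_h(\alpha)\}$. It also depends only on these letters.

Add the conservation equations at $v_1(\alpha),\dots,v_{h-1}(\alpha)$. Fewer than $hN$ arcs off the path enter these nodes, and each carries at least $-1$. Thus
$$\Sigma\ge\operatorname{val}\xi-hN .$$

At most $1/\theta$ of the $N$ values of $\alpha_h$ give $(\xi_{e_h(\alpha)})_+>\theta\Sigma$. For all other values, the sum over the traps is at least $(1-\theta)\Sigma$. Therefore
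$$\Lambda_\alpha(\xi)\ge(1-3\theta)(1-\theta)(W-hN)-hN/\theta\ge(1-6\theta)W .\qquad\square$$

**Theorem 4.2** For all $k\ge1$ and $0<\varepsilon<1$ there are a bounded polytope $\Omega=\{x\mid Ax=b,\ x\ge0\}$, a point $x_0\in\Omega^\circ$ and a number $R$ with the following property. For every randomized feasible-point method with $k$ evaluations, there is a separable convex $f\in C^\infty(\mathbf R^n)$ such that

- (1.3) holds on the whole positive orthant with $L=1$;
- some minimizer $x_*\in\Omega^\circ$ satisfies $V(x_*,x_0)\le R$;
- $f(\hat x)-f_*\ge(1-\varepsilon)LR/k$ with probability at least $1-\varepsilon$.

Both $n$ and $R$ are bounded by a polynomial in $k/\varepsilon$.

**Proof** *The instance.* Take $r=2$, so that $h=k+1$, and take $N=5h^3/\theta^4$. Let $q$ be the number of arcs and put $M=q/\theta$. The variables of the problem are the following affine functions of a flow $\xi$:
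$$\begin{aligned}
x_{e,i}&=1+\xi_e&&(e\text{ of level at least }2,\ 1\le i\le M),\\
s_e&=1+q\xi_e&&(e\text{ any arc}),\\
y&=1+M(W-\operatorname{val}\xi).
\end{aligned}$$
The equations $Ax=b$ describe the image of this injective map. The point $x_0$ corresponds to $\xi=0$.

On $\Omega$ we have $\xi\ge-1/q$ and $\operatorname{val}\xi\le W+1$. So the positive parts of $\xi$ on any level sum to at most $W+2$. In particular, $\Omega$ is bounded.

Let $T_\alpha^1$ be the set of traps of level 1, which depends only on $\alpha_1$. Define
$$f_\alpha=\psi(y)+\sum_{e\in T_\alpha^1}\psi(s_e/\theta)+\sum_{e\in T_\alpha\setminus T_\alpha^1}\ \sum_{i=1}^M\psi(x_{e,i}).$$
This function is nonnegative and satisfies (1.3) with $L=1$. Since $s_e/\theta=1/\theta+M\xi_e$, inequality (4.1) gives
$$f_\alpha\ge M\Lambda_\alpha(\xi)\quad\text{on }\Omega. \tag{4.3}$$

*A minimizer.* Let
$$\zeta=N^{1-h}\sum_{\alpha':\ \alpha_1'\ne\alpha_1}p_{\alpha'} .$$
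Each arc is used by at most $N^{h-1}$ words, so $0\le\zeta\le1$. Also $\zeta=1$ on $T_\alpha^1$, and $\operatorname{val}\zeta=N-1$. Put
$$\xi_*=W'p_\alpha-\frac{1-\theta}q\,\zeta,$$
where $W'\in[W,W+1]$ is chosen so that $\operatorname{val}\xi_*=W$.

The corresponding point $x_*$ is strictly feasible. It has $y=1$, and $s_e\ge\theta$ with equality on $T_\alpha^1$. On the other traps it has $x_{e,i}\le1$. Hence $f_\alpha(x_*)=0$, and $x_*$ is a minimizer.

To bound $V(x_*,x_0)$, use $d(1+t,1)\le|t|$ for $t\ge-\frac12$, and $d(t,1)\le\log(1/t)$ for $t\le1$.

- The variables $x_{e,i}$ contribute at most $M(k(W+1)+1)$.
- The variables $s_e$ contribute at most $hq(W+1)+q/\theta$.
- The variable $y$ contributes at most $\log(1+MW)\le M+W$.

Since $q=\theta M$, $h\le2k$, $W\ge4/\theta$ and $M\ge1/\theta$, the total is at most
$$R:=(1+5\theta)kMW .$$

*The information in a feasible evaluation.* For $z\in\Omega$, let $S(z)=\{e\mid\xi_e\ge\theta\}$. If $e\notin S(z)$, the terms $\psi(x_{e,i})$ vanish in a neighborhood of $z$ in $\mathbf R^n$. So Lemma 4.1 applies with $Z=\Omega$ and
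$$J=h(W+2)/\theta\le2h^2N/\theta^3 .$$
The failure probability in (4.2) is at most $5h^3/(\theta^3N)=\theta$. Outside the failure event, (4.3) gives
$$f_\alpha(\hat x)-f_*\ge(1-6\theta)MW\ge(1-11\theta)\frac Rk\ge(1-\varepsilon)\frac Rk .$$
The numbers $N,W,q,M$ are polynomial in $k/\varepsilon$, and hence so are $n$ and $R$. □

Lemma 3.1 and Theorem 4.2 show that the optimal coefficient for feasible-point methods is exactly $1/k$, also for expected error. The theorem remains true with finite upper bounds, if these are at least twice the largest feasible values of the variables. Then $D(x)=\operatorname{diag}(x)$ on $\Omega^\circ$, and (1.3) holds on the whole box.

**Remark** Two variants are relevant to trust region methods.

(i) *An exact model does not help.* Fix a radius $\Delta$. Suppose that an evaluation at $z\in\Omega^\circ$ also reveals $f$ on the entire set $\{x\in\Omega\mid\|D(z)^{-1}(x-z)\|\le\Delta\}$. The theorem still holds, with $n$ and $R$ now polynomial in $k/\varepsilon$ and $\Delta$.

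Indeed, the proof allows any integer $q$ at least the number of arcs. Raising the flow on an arc of level at least 2 from below $\theta/2$ to at least $\theta$ takes a step of scaled length at least $\theta\sqrt M/4$. Choose $q$ so that this exceeds $\Delta$, use $S(z)=\{e\mid\xi_e\ge\theta/2\}$, and double $N$.

(ii) *Strong convexity does not restore acceleration.* Add the known function $V(\cdot,x_0)/(2k)$ to $f_\alpha$. The eigenvalues of the scaled Hessian then lie in an interval whose endpoints have ratio $2k+1$. The initial value is at most $M(W+1)\le R/k$, and the minimum is at most $R/(2k)$. So after $k$ strictly feasible evaluations, a fraction at least $1-2\varepsilon$ of the initial error remains with probability at least $1-\varepsilon$.

One evaluation with all variables large reveals every trap in the instance above. With two-sided bounds, such an evaluation can be made uninformative.

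**Theorem 4.3** For all $k\ge1$ and $0<\varepsilon<1$ there are constraints (1.1) with all bounds finite, a point $x_0\in\Omega^\circ$ and numbers $L,R$ with the following property. For every randomized method with $k$ evaluations anywhere in $\mathbf R^n$, there is a convex $f\in C^\infty(\mathbf R^n)$ such that

- (1.3) holds on the whole open box;
- some minimizer $x_*\in\Omega^\circ$ satisfies $V(x_*,x_0)\le R$;
- $f(\hat x)-f_*\ge(1-\varepsilon)LR/(5k+1)$ with probability at least $1-\varepsilon$.

Both $n$ and $R$ are bounded by a polynomial in $k/\varepsilon$.

**Proof** *The instance.* Take $r=6$, so that $h=5k+1$. The variables are $x_e=1+\xi_e$, one for each arc, and one further variable $y$. All have bounds $0$ and $2(W+1)$. The equality constraints say that $\xi$ is a flow and that $y=1+W-\operatorname{val}\xi$. The point $x_0$ has $\xi=0$. At infeasible points we still write $\xi_e=x_e-1$.

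Fix two $C^\infty$ functions on $[0,\infty)$:

- $\chi$, with values in $[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$;
- $\pi$, vanishing on $[0,1]$, with $0\le\pi''\le1$ everywhere and $\pi''=1$ on $[\frac32,\infty)$.

Let $F_\alpha(\xi)=\sum_{e\in T_\alpha}\psi(1+\xi_e)$. Then $\|\nabla F_\alpha\|\le\sqrt{hN}$ and $0\le F_\alpha(\xi)\le\sqrt{hN}\,\|\xi\|$. For $\rho>0$, the product rule gives
$$\nabla^2\big[\chi(\|\xi\|/\rho)F_\alpha\big]=\chi(\|\xi\|/\rho)\nabla^2F_\alpha+K(\xi),\qquad\|K(\xi)\|\le\mu:=\frac{C_0\sqrt{hN}}\rho .$$
Here $C_0\ge1$ depends only on $\chi$, and $K$ vanishes unless $2\rho\le\|\xi\|\le3\rho$. Set
$$\rho=\frac{5C_0\sqrt{hN}\,(W+1)^2}\theta,\qquad f_\alpha=\psi(y)+\chi\!\left(\frac{\|\xi\|}\rho\right)F_\alpha(\xi)+4\mu\rho^2\,\pi\!\left(\frac{\|\xi\|}\rho\right).$$

*The Hessian.* With $t=\|\xi\|/\rho$, the Hessian of $\rho^2\pi(\|\xi\|/\rho)$ has eigenvalues $\pi''(t)$ and $\pi'(t)/t$. They lie in $[0,1]$, and they are at least $\frac14$ when $t\ge2$. So the last term of $f_\alpha$ compensates for $K$, and $f_\alpha$ is convex on $\mathbf R^n$.

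On the open box,
$$\nabla^2f_\alpha(x)\preceq\operatorname{diag}(x)^{-2}+5\mu I,\qquad D^i(x^i)\le\min\{x^i,W+1\}.$$
Hence (1.3) holds with $L=1+5\mu(W+1)^2=1+\theta$. This is the step that needs the finite upper bounds.

*A minimizer.* The flow $\xi_*=Wp_\alpha$ has norm $W\sqrt h\le\rho$. So the nonnegative function $f_\alpha$ vanishes at the corresponding point $x_*\in\Omega^\circ$. Since $D^i(t)=t$ on $(0,W+1]$,
$$V(x_*,x_0)=h\,d(1+W,1)+d(1,1+W)\le hW=:R .$$

*The information in an evaluation.* If $\|\xi\|>3\rho$, the germ of $f_\alpha$ does not depend on $\alpha$, and we take $S(z)=\emptyset$. Otherwise we take $S(z)=\{e\mid\xi_e\ge\theta\}$. Thus Lemma 4.1 applies with $Z=\mathbf R^n$ and
$$J=9\rho^2/\theta^2\le3600\,C_0^2h^5N^5/\theta^{12}.$$
Choose $N=\lceil7201\,C_0^2h^6/\theta^{13}\rceil$. Then the failure probability in (4.2) is at most $\theta$.

If the output has $\|\xi\|\le2\rho$, then $f_\alpha(\hat x)\ge\Lambda_\alpha(\xi)$ by (4.1). Otherwise
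$$f_\alpha(\hat x)\ge4\mu\rho^2\pi(2)\ge\mu\rho^2/2\ge W .$$
So, with probability at least $1-\theta$,
$$f_\alpha(\hat x)-f_*\ge(1-6\theta)W\ge(1-7\theta)\frac{LR}{5k+1}\ge(1-\varepsilon)\frac{LR}{5k+1}.\qquad\square$$

## 5 Concluding remarks

Table 1 lists what has been proved about the best coefficient of $LR$ for convex problems (1.1) satisfying (1.3).

**Table 1** Optimal coefficient of $LR$ after $k\ge2$ evaluations in total

| Bounds on the variables | Feasible-point methods | Unrestricted evaluations |
|---|---|---|
| One-sided | exactly $1/k$ | at most $3456/(k-1)^{3/2}$, with one infeasible gradient |
| Two-sided | exactly $1/k$ | between $1/(5k+1)$ and $1/k$ |

For one-sided bounds, the obstruction comes from the equality constraints. Suppose that only $x\ge0$ is imposed. The inequality $d(t,1)\ge t/2-\log2$ gives $x_*\le\bar x:=2(R+1)x_0$. Theorem 3.5 then applies to $\{0\le x\le\bar x\}$, and every evaluation, including the one at $\bar x$, is feasible.

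The lower bounds concern guarantees that are uniform in $n$ and $R$. They do not exclude fast asymptotic convergence on a fixed problem. The upper bound assumes that the subproblems are solved exactly, and we make no claim about running time or about optimality of the exponent $3/2$. We have not determined the exact constant in Theorem 4.3, or the optimal rate for two-sided bounds without equality constraints.
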